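\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sCbbc}{\mathcal{C}_{\text{BBC}}}

\begin{document}

\title{How Much Privacy Decoding Errors Can Buy\\ in Bidirectional Relay Networks}
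\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decode-and-forward relay that serves two nodes can add a confidential message for one of them. The capacity-equivocation region of this \textit{bidirectional broadcast channel with confidential messages} is known for vanishing error probabilities. We determine it for every pair of error probabilities $\epsilon_1,\epsilon_2<1$, for all finite-alphabet memoryless channels with stochastic encoding. A common message is allowed, so the broadcast channel of Csisz\'ar and K\"orner is included. The formula is single-letter. It shows that errors at the non-intended node buy secrecy, because the message withheld from that node becomes a key. If a fixed variational distance from perfect secrecy is tolerated as well, the secrecy capacity region takes one of five explicit forms. Both results rest on a theorem for finite-alphabet memoryless broadcast networks with any number of nodes, arbitrary message side information, and arbitrary confidential messages. It reduces arbitrary error probabilities to vanishing ones and gives an exponential strong converse, without requiring a formula for the underlying regions.
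\end{abstract}

% =====================================================================
\section{Introduction}

In a bidirectional relay network two nodes exchange messages through a relay. Under a decode-and-forward protocol the relay first learns both messages and then broadcasts a signal, which each node decodes with its own message as side information \cite{OSBB}. The relay may use the same signal for data that only one node is allowed to read. The other node is then a legitimate receiver and an eavesdropper at the same time.

The information-theoretic study of such problems goes back to the wiretap channel of Wyner \cite{Wyner} and the broadcast channel with confidential messages of Csisz\'ar and K\"orner \cite{CK}. Wyrembelski and Boche \cite{WB} found the capacity-equivocation region of the \textit{bidirectional broadcast channel (BBC) with confidential messages}. A common message was added in \cite{WBcommon}, and strong secrecy was established in \cite{WWB}. All these results require vanishing error probabilities.

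For the BBC without secrecy, a strong converse for deterministic codes and maximal error is given in \cite{BOSB}. With secrecy, non-vanishing errors have mainly been studied for the wiretap channel, where the eavesdropper decodes nothing. Degraded channels are treated in \cite{TB,HTW}, and a partial strong converse for general channels is given in \cite{WU}. The work closest to ours is that of Graves and Wong \cite{GW}. They give the wiretap capacity for non-vanishing error and leakage, observe phase changes, and conjecture that such changes are common in multi-terminal channels. Tyagi and Watanabe \cite{TW} prove the strong converse for the wiretap channel under variational distance by a change of measure. Exponential strong converses for private communication over a quantum channel appeared recently \cite{BT,CHT}.

We determine the capacity-equivocation region of the BBC with common and confidential messages for all error probabilities below one (Theorem~\ref{the:main}). This contains the main theorem of \cite{WB} and the equivocation result of \cite{GW}. It also exhibits an effect that neither setting has: the relay can trade the reliability of the bidirectional exchange for the secrecy of the confidential message. We then find the secrecy capacity region for all such error probabilities and every tolerated variational distance (Theorem~\ref{the:tv}). Finally, we show that the underlying reduction and an exponential strong converse hold in every discrete memoryless broadcast network with message side information (Theorem~\ref{the:network}).

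Several ideas are borrowed. Conditioning a code on its success is the method of Gu and Effros \cite{GE} and of \cite{TW}. We undo its effect on the channel with Marton's coupling \cite{Marton}. Repairing a code by a message of small rate is in the spirit of the edge removal arguments of Kosut and Kliewer \cite{KK}. Letting the encoder fail on purpose appears in \cite[Lemma~6]{GW}, and wiretap coding with a shared key is studied in \cite{Yamamoto,KL}.\footnote{\textit{Notation:} Logarithms are to base 2, $h$ is the binary entropy function, $[a]^+=\max\{a,0\}$, and $\|P-P'\|=\frac12\sum_z|P(z)-P'(z)|$. For an index set $\sS$ we write $M_\sS=(M_j)_{j\in\sS}$.}

% =====================================================================
\section{Bidirectional Broadcast Channel with Confidential Messages and Non-Vanishing Errors}

Let $W(y_1,y_2|x)$ be a memoryless broadcast channel with finite alphabets $\sX$, $\sY_1$, $\sY_2$, and let $C_i$ be the capacity of the link to node $i$. The relay holds four independent and uniformly distributed messages. Node $i$ knows its own message $M_i$, $i=1,2$, and wants that of the other node. Both nodes want the common message $M_0$. The confidential message $M_c$ is intended for node 1 only.

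\begin{definition}
A \textit{code} of length $n$ consists of finite message sets, a stochastic encoder from $\sM_c\times\sM_0\times\sM_1\times\sM_2$ to $\sX^n$, and decoders
\begin{equation*}
g_1:\sY_1^n\times\sM_1\to\sM_c\times\sM_0\times\sM_2,\qquad
g_2:\sY_2^n\times\sM_2\to\sM_0\times\sM_1 .
\end{equation*}
The \textit{average error probability} $\mu_i$ is the probability that $g_i$ errs. The \textit{maximal error probability} is the largest conditional probability of this event given the four messages.
\end{definition}

\begin{definition}
\label{def:ach}
A sequence of codes has rates $R=(R_c,R_0,R_1,R_2)\in\R_+^4$ if
\begin{equation*}
\tfrac1n\big(\log|\sM_c|,\log|\sM_0|,\log|\sM_2|,\log|\sM_1|\big)\to R .
\end{equation*}
A tuple $(R,R_e)\in\R_+^5$ is \textit{$(\epsilon_1,\epsilon_2)$-achievable} if some sequence of codes with rates $R$ satisfies
\begin{equation*}
\limsup_{n\to\infty}\mu_i\le\epsilon_i,\quad i=1,2,\qquad
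\liminf_{n\to\infty}\tfrac1nH(M_c|Y_2^n,M_2)\ge R_e .
\end{equation*}
\end{definition}

As in \cite{WB}, $R_i$ is the rate of the individual message delivered to node $i$. We ask the rates to converge, and not merely to be bounded from below, since larger message sets could by themselves raise the equivocation. Our starting point is the following result.

\begin{theorem}[\cite{WB}]
\label{the:known}
For $R_0=0$, the $(0,0)$-achievable tuples form the closed convex set $\sCbbc$ of all $(R_c,R_e,R_1,R_2)\in\R_+^4$ with
\begin{subequations}
\label{eq:known}
\begin{align}
R_e&\le\min\{R_c,\;I(V;Y_1|U)-I(V;Y_2|U)\},\\
R_c+R_i&\le I(V;Y_1|U)+I(U;Y_i),\quad i=1,2,\\
R_i&\le I(U;Y_i),\quad i=1,2,
\end{align}
\end{subequations}
for some Markov chain $U\to V\to X\to Y_1Y_2$. It suffices that $U$ takes $|\sX|+3$ values and $V$ takes $|\sX|^2+4|\sX|+3$ values.
\end{theorem}

Let $E(R_c,R_1,R_2)$ be the largest $R_e$ with $(R_c,R_e,R_1,R_2)\in\sCbbc$, and $-\infty$ if there is none. From this single-letter function we define
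\begin{align*}
E_{12}(R)&:=E(R_c,R_0+R_1,R_0+R_2),\\
E_1(R)&:=\min\{R_c,\;R_2+E(R_c+R_0,R_1,0)\}.
\end{align*}
We can now state the main result.

\begin{theorem}
\label{the:main}
Let $\epsilon_1,\epsilon_2\in[0,1)$ and $\alpha:=[1-\epsilon_1-\epsilon_2]^+$. A tuple $(R,R_e)\in\R_+^5$ is $(\epsilon_1,\epsilon_2)$-achievable if and only if
\begin{equation}
R_c+R_0+R_1\le C_1,\qquad R_0+R_2\le C_2,
\label{eq:box}
\end{equation}
and, with the convention $0\cdot(-\infty)=0$,
\begin{equation}
R_e\le\alpha E_{12}(R)+(1-\epsilon_1-\alpha)E_1(R)+\epsilon_1R_c .
\label{eq:main}
\end{equation}
The region is the same for average and for maximal error probabilities.
\end{theorem}

For $\epsilon_1=\epsilon_2=R_0=0$ this is Theorem~\ref{the:known}. For $R_1=R_2=0$ it extends the region of \cite{CK} to all error probabilities below one.

\begin{remark}
The three terms in \eqref{eq:main} correspond to serving both nodes, only node 1, and only node 2. When only node 1 is served, $M_1$ acts as a secret key and $M_0$ as randomization. It follows from \eqref{eq:known} that $E_1\ge\min\{R_c,R_2+E_{12}\}$. Hence, if $0\le E_{12}<R_c$, $R_2>0$, and $\epsilon_1+\epsilon_2<1$, the optimal equivocation is strictly increasing in both $\epsilon_1$ and $\epsilon_2$. The statement on maximal errors uses the randomness of the encoder and does not conflict with \cite{BOSB}.
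\end{remark}

Since $E_{12}\le E_1\le R_c$, setting $R_e=R_c$ gives the secrecy capacity region.

\begin{corollary}
Let $\epsilon_1,\epsilon_2\in[0,1)$. If $\epsilon_1+\epsilon_2<1$, then $(R,R_c)$ is $(\epsilon_1,\epsilon_2)$-achievable if and only if it is $(0,0)$-achievable. If $\epsilon_1+\epsilon_2\ge1$, it is $(\epsilon_1,\epsilon_2)$-achievable if and only if \eqref{eq:box} holds and $R_c\le R_2+E(R_c+R_0,R_1,0)$.
\end{corollary}

Secrecy can also be measured by the variational distance
\begin{equation*}
\sigma:=\big\|P_{M_cY_2^nM_2}-P_{M_c}P_{Y_2^nM_2}\big\| .
\end{equation*}

\begin{theorem}
\label{the:tv}
Let $\epsilon_1,\epsilon_2\in[0,1)$ and $\delta\in[0,1]$. A sequence of codes with rates $R$, $\limsup\mu_i\le\epsilon_i$ for $i=1,2$, and $\limsup\sigma\le\delta$ exists if and only if \eqref{eq:box} holds and
\begin{subequations}
\label{eq:tv}
\begin{align}
E_{12}(R)&\ge0 &&\text{if }\epsilon_1+\epsilon_2<1,\label{eq:tva}\\
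E_1(R)&=R_c &&\text{if }\epsilon_1+\delta<1,\label{eq:tvb}\\
E_{12}(R)&=R_c &&\text{if }\epsilon_1+\epsilon_2+\delta<1.\label{eq:tvc}
\end{align}
\end{subequations}
The same holds for maximal error probabilities.
\end{theorem}

The premise of \eqref{eq:tvc} implies the other two, so there are five cases. They can all give different regions.

\begin{example}
Let $Y_1=Y_2=X$ be binary and $R_0=R_1=0$. Theorem~\ref{the:known} allows no equivocation at all. For $\epsilon_1+\epsilon_2<1$, Theorem~\ref{the:main} gives
\begin{equation*}
R_c+R_2\le1,\qquad R_e\le\epsilon_1R_c+\epsilon_2\min\{R_c,R_2\}.
\end{equation*}
Conditions \eqref{eq:tva}--\eqref{eq:tvc} read $R_c+R_2\le1$, $R_c\le R_2$, and $R_c=0$. The five regions of pairs $(R_c,R_2)$ are thus the unit square, two different triangles, their intersection, and a segment.
\end{example}

The reduction behind these results is not specific to two nodes. A \textit{broadcast network} consists of a memoryless channel $W(y_1,\dots,y_K|x)$ with finite alphabets and $J$ independent uniform messages $M=(M_1,\dots,M_J)$ at a relay with a stochastic encoder. Each node $k$ has index sets $\sS_k,\sD_k,\sP_k\subseteq\{1,\dots,J\}$ with $\sS_k\cap\sD_k=\emptyset$. It observes $Z_k=(Y_k^n,M_{\sS_k})$, decodes $M_{\sD_k}$, and should be kept ignorant of $M_{\sP_k}$. Its equivocation rate $\frac1nH(M_{\sP_k}|Z_k)$ is the mean of
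\begin{equation*}
\xi_k:=-\tfrac1n\log P(M_{\sP_k}|Z_k)\ge0 .
\end{equation*}
For message rates $r\in\R_+^J$, equivocation rates $e\in\R_+^K$, and $\epsilon\in[0,1]^K$, we define $\epsilon$-achievability of $(r,e)$ as in Definition~\ref{def:ach}. For $A\subseteq\{1,\dots,K\}$, let $\sC_A$ be the set of pairs $(r,e)$ achievable with vanishing average error at the nodes in $A$ and no decoding requirement at the others.

\begin{theorem}
\label{the:network}
The following holds for every broadcast network.

\textit{i)} A pair $(r,e)$ is $\epsilon$-achievable if and only if there are a probability distribution $(p_A)$ on the subsets of $\{1,\dots,K\}$ and, for each $A$ with $p_A>0$, a vector $e^A$ with $(r,e^A)\in\sC_A$, such that
\begin{equation}
\sum_{A:\,k\notin A}p_A\le\epsilon_k,\qquad e_k\le\sum_{A:\,p_A>0}p_Ae_k^A,\qquad k=1,\dots,K .
\label{eq:mix}
\end{equation}
This holds for average and for maximal error probabilities.

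\textit{ii)} If $(r,e)\notin\sC_A$, there is a $\Delta>0$ such that every sequence of codes with rates $r$ satisfies, for all large $n$,
\begin{equation}
\prob\{\text{all nodes in $A$ decode correctly, and }\xi_k\ge e_k\text{ for all }k\}<2^{-n\Delta}.
\label{eq:exp}
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:network}
In every broadcast network, the set of rates $r$ that are $\epsilon$-achievable with full equivocation, $e_k=\sum_{j\in\sP_k}r_j$ for all $k$, is the same for all $\epsilon$ with $\sum_k\epsilon_k<1$.
\end{corollary}

Indeed, \eqref{eq:mix} then forces $p_{\{1,\dots,K\}}>0$. No $e_k^A$ exceeds $\sum_{j\in\sP_k}r_j$, so all of them equal this value. The corollary applies, for instance, when the relay has a confidential message for each of the two nodes.

% =====================================================================
\section{Coding Strategy and Converse}

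We first show that $\sC_A$ is described by entropy conditions that tolerate slightly dependent messages and slightly unreliable decoding. We then evaluate the regions $\sC_A$ for the BBC, mix the corresponding codes, and prove that mixing is optimal.

In the constructions, the $n$-th code has length $n+o(n)$, while rates and $\xi_k$ are normalized by $n$. This is no restriction. For a prescribed length, take the last code of the sequence that fits and pad it with a fixed symbol. All limits are unchanged.

% ---------------------------------------------------------------------
\subsection{Codebook Design}

Let $\sH_A$ be the set of pairs $(r,e)\in\R_+^{J+K}$ with the following property. For every $\eta>0$ there are a length $b$ and jointly distributed random variables $G=(G_1,\dots,G_J)$ and $X^b$, with finite ranges $\sG_j$ and $\sX^b$, such that
\begin{subequations}
\label{eq:H}
\begin{gather}
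\log|\sG_j|\le b(r_j+\eta)\ \text{ for all }j,\qquad H(G)\ge b\Big(\sum_jr_j-\eta\Big),\label{eq:Ha}\\
H(G_{\sD_k}|Y_k^b,G_{\sS_k})\le b\eta\ \text{ for }k\in A,\label{eq:Hb}\\
H(G_{\sP_k}|Y_k^b,G_{\sS_k})\ge b(e_k-\eta)\ \text{ for all }k.\label{eq:Hc}
\end{gather}
\end{subequations}
Here the outputs are obtained by passing $X^b$ through $W^{\otimes b}$. The $G_j$ need not be uniform or independent.

The next lemma turns such variables into a code. Its encoder inverts an almost uniform function of a source, as in \cite{YAG}.

\begin{lemma}
\label{lem:code}
Let $(r,e)\in\sH_A$, and let $\sM_j=\{0,1\}^{\ell_j}$, where $\ell_j/n\to r_j$, and $\ell_j=0$ if $r_j=0$. Then there are codes of length $n+o(n)$ for these message sets, and numbers $\gamma_n\to0$, such that
\begin{equation}
\mu_k\to0\ \text{ for }k\in A,\qquad\prob\{\xi_k<e_k-\gamma_n\}\to0\ \text{ for all }k .
\label{eq:code}
\end{equation}
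Consequently, $\sC_A=\sH_A$.
\end{lemma}

\begin{IEEEproof}
Fix $\eta>0$ and variables satisfying \eqref{eq:H}. Let $(\bG,\bX,\bY_1,\dots,\bY_K)$ consist of $\lfloor n/b\rfloor$ independent copies of them, and let $n$ be large.

\textit{Step 1: Almost uniform messages.} By \eqref{eq:Ha}, we can regard $\bG_j$ as a binary string of length $w_j=\lceil n(r_j+\eta)\rceil$, and $\ell_j\le w_j\le\ell_j+2n\eta$. Put $w=\sum_jw_j$. Let $P'$ be the restriction of the law of $\bG$ to the strings of probability at most $2^{-n(\sum_jr_j-2\eta)}$. Its total mass $|P'|$ tends to one by \eqref{eq:Ha} and the law of large numbers.

Draw $L=2^{\lceil n(J+3)\eta\rceil}$ independent uniform shifts $s_1,\dots,s_L\in\{0,1\}^w$. For each $z\in\{0,1\}^w$, the average $\frac1L\sum_lP'(z\oplus s_l)$ has mean $2^{-w}|P'|$ and variance at most $2^{-w}\max P'/L$. Therefore
\begin{equation*}
\mathbb{E}\sum_z\Big|\frac1L\sum_lP'(z\oplus s_l)-2^{-w}|P'|\Big|
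\le\sqrt{2^w\max P'/L}\le2^{(J-n\eta)/2}.
\end{equation*}
Let $\Lambda$ be uniform on $\{1,\dots,L\}$ and independent of everything else. We can thus fix the shifts so that $\bG\oplus s_\Lambda$ is within variational distance $o(1)$ of the uniform distribution.

Let $M_j$ be the first $\ell_j$ bits of the $j$-th component of $\bG\oplus s_\Lambda$, and let $\Theta$ collect the remaining bits of all components. Given $(\Lambda,\Theta)$, the variables $M_j$ and $\bG_j$ determine each other, separately for each $j$.

\textit{Step 2: Header and encoder.} Let $k\in A$. By \eqref{eq:Hb} and the Slepian--Wolf theorem \cite{SW}, there is a function $\phi_k(\bG_{\sD_k})$ of at most $2n\eta$ bits which, together with $(\bY_k,\bG_{\sS_k})$, determines $\bG_{\sD_k}$ with vanishing error. The header
\begin{equation*}
T:=\big(\Lambda,\Theta,(\phi_k(\bG_{\sD_k}))_{k\in A}\big)
\end{equation*}
has at most $\kappa n\eta$ bits, where $\kappa=3J+2K+4$. The relay transmits $\bX$. It then sends $T$ in turn to each node whose link has positive capacity, using ordinary channel codes with vanishing maximal error. This takes at most $\beta\kappa n\eta$ further channel uses, where $\beta$ depends only on $W$.

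Call the joint law constructed so far the \textit{ideal law}. The actual encoder, given $m$, draws $(\bG,\bX,T)$ from the ideal conditional law given $M=m$, and acts arbitrarily if $m$ has ideal probability zero. For uniform messages, the actual and the ideal law are within variational distance $o(1)$ by Step 1.

\textit{Step 3: Decoding.} A node $k\in A$ with a link of positive capacity decodes $T$, converts $M_{\sS_k}$ into $\bG_{\sS_k}$, recovers $\bG_{\sD_k}$, and converts it into $M_{\sD_k}$. Its error probability vanishes under the ideal law, and hence under the actual law.

If the link of $k\in A$ has capacity zero, then $Y_k^b$ is independent of $G$. So \eqref{eq:Hb} gives $H(G)\le b\eta+\sum_{j\notin\sD_k}\log|\sG_j|$, and \eqref{eq:Ha} gives $\sum_{j\in\sD_k}r_j\le(J+2)\eta$. As this holds for every $\eta$, we have $\ell_j=0$ for $j\in\sD_k$, and the node has nothing to decode.

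\textit{Step 4: Secrecy.} Fix $k$ and put $a=e_k-(\kappa+2)\eta$. For an observation $z$ of node $k$, let $\sL(z)$ be the set of values of $M_{\sP_k}$ whose actual conditional probability given $z$ exceeds $2^{-na}$. Then $|\sL(z)|\le2^{na}$, and $\xi_k<a$ means $M_{\sP_k}\in\sL(Z_k)$. We bound the probability of the latter event under the ideal law.

For each header value $t$, generate in advance an independent output $Y'_k(t)$ that node $k$ would receive if $t$ were sent. Then $Z_k=(\bY_k,Y'_k(T),M_{\sS_k})$. Knowing $\bY_k$, $\bG_{\sS_k}$, and all $Y'_k(t)$, run through all $t$. For each $t$, convert $\bG_{\sS_k}$ into messages, form the list $\sL$, and convert its entries into candidates for $\bG_{\sP_k}$. The combined list has at most $2^{n(a+\kappa\eta)}=2^{n(e_k-2\eta)}$ entries, and it contains $\bG_{\sP_k}$ whenever $M_{\sP_k}\in\sL(Z_k)$.

The outputs $Y'_k(t)$ are independent of $(\bG,\bY_k)$. So the combined list contains $\bG_{\sP_k}$ with probability at most
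\begin{equation*}
\prob\big\{P(\bG_{\sP_k}|\bY_k,\bG_{\sS_k})>2^{-n(e_k-3\eta/2)}\big\}+2^{-n\eta/2},
\end{equation*}
which vanishes by \eqref{eq:Hc} and the law of large numbers. Thus $\prob\{\xi_k<a\}\to0$ under the actual law as well.

Letting $\eta$ decrease to zero slowly enough with $n$ proves \eqref{eq:code} with length $n+o(n)$. Since $\xi_k\ge0$, it follows that $\sH_A\subseteq\sC_A$. The reverse inclusion follows from Fano's inequality with $G=M$ and $b=n$.
\end{IEEEproof}

The second ingredient is privacy amplification \cite{BBCM,MW}, in a form that admits a key.

\begin{lemma}
\label{lem:hash}
Let $B$ be uniform on $\sM_c\times\sF$ and jointly distributed with a finite random variable $Z$. Let the key $Q$ be uniform on $\sQ$ and independent of $(B,Z)$. For $\tau\in\R$ put $\theta=\prob\{P(B|Z)>2^{-\tau}\}$. Draw independent uniform permutations $\pi_q$, $q\in\sQ$, of $\sM_c\times\sF$, and set $(M_c,F)=\pi_Q(B)$. Then, on average over the permutations,
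\begin{align}
H(M_c|Z)&\ge(1-\theta)\min\{\log|\sM_c|,\;\tau+\log|\sQ|\}-1,\label{eq:hash1}\\
\|P_{M_cZ}-P_{M_c}P_Z\|&\le\theta+\sqrt{|\sM_c|2^{-\tau}/|\sQ|}.\label{eq:hash2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Two different values of $(Q,B)$ yield the same $M_c$ with probability at most $1/|\sM_c|$. By Jensen's inequality, the average of $H(M_c|Z)$ is therefore at least
\begin{equation*}
\mathbb{E}\Big[-\log\Big(\frac{P(B|Z)}{|\sQ|}+\frac1{|\sM_c|}\Big)\Big].
\end{equation*}
The integrand is always at least $-1$. If $P(B|Z)\le2^{-\tau}$, it is at least the minimum in \eqref{eq:hash1} minus one. This proves \eqref{eq:hash1}.

For fixed $z$, let $\nu$ be the conditional law of $(Q,B)$ restricted to $\{P(B|z)\le2^{-\tau}\}$, and let $\nu'$ be its image on $\sM_c$. The collision bound gives
\begin{equation*}
\mathbb{E}\sum_m\big(\nu'(m)-|\nu|/|\sM_c|\big)^2\le\max\nu\le2^{-\tau}/|\sQ|.
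\end{equation*}
Now \eqref{eq:hash2} follows from the Cauchy--Schwarz inequality, since $M_c$ is uniform and the discarded mass is $\theta$.
\end{IEEEproof}

In applications, the relay holds independent uniform variables $M_c$, $F$, $Q$. It passes $B=\pi_Q^{-1}(M_c,F)$ as the confidential message to an inner code that makes no other use of these variables. Then $B$ is uniform and independent of $Q$ and of the other messages of the inner code. So the lemma applies with $Z$ the observation of node 2. Node 1 recovers $(M_c,F)$ from $B$ and $Q$.

% ---------------------------------------------------------------------
\subsection{Rate-Equivocation Regions of the Four Service Modes}

The BBC is a broadcast network with $K=2$ and no secrecy constraint at node 1. We write its tuples as $(R,R_e)\in\R_+^5$.

\begin{lemma}
\label{lem:modes}
For the BBC with common and confidential messages,
\begin{align*}
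\sC_{\{1,2\}}&=\{R_e\le E_{12}(R)\}, & \sC_{\{2\}}&=\{R_e\le R_c,\ R_0+R_2\le C_2\},\\
\sC_{\{1\}}&=\{R_e\le E_1(R)\}, & \sC_\emptyset&=\{R_e\le R_c\}.
\end{align*}
Moreover, $E_1(R)\ge0$ if and only if $R_c+R_0+R_1\le C_1$.
\end{lemma}

\begin{IEEEproof}
\textit{Both nodes are served.} This region is known \cite{WB,WBcommon}, and the argument is that of \cite{CK}. We include it because we need it with convergent rates.

Let $R_e\le E_{12}(R)$, and let $U,V$ be corresponding auxiliary variables. Put
\begin{equation*}
\rho=\min_{i=1,2}\{I(U;Y_i)-R_0-R_i\},\quad R_c^*=\rho+I(V;Y_1|U),\quad R_e^*=I(V;Y_1|U)-I(V;Y_2|U).
\end{equation*}
Then $\rho\ge0$, $R_c^*\ge R_c$, and $R_e^*\ge R_e$. Write $\bar M=(M_0,M_1,M_2)$. Take a random superposition code with cloud centers $U^n(\bar M,B')$, satellites $V^n(\bar M,B',B'')$, and prefix channel $P_{X|V}$. Give $M_0,M_1,M_2,B',B''$ the rates $R_0,R_2,R_1,\rho,I(V;Y_1|U)$, each multiplied by $1-\eta$.

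Given its own message, node $i$ has at most $2^{n(1-\eta)I(U;Y_i)}$ candidates for the cloud center. So by typicality decoding both nodes find the cloud center, and node 1 finds $B''$, with vanishing expected error. On average over the codebook, $I(B'';Y_2^n|\bar M,B')\le nH(Y_2|U)-nH(Y_2|V)=nI(V;Y_2|U)$, so that
\begin{equation*}
H(B',B''|Y_2^n,M_2)\ge n(1-\eta)I(V;Y_1|U)-nI(V;Y_2|U)-O(1).
\end{equation*}
All but a vanishing fraction of the codebooks have vanishing error, and the equivocation is $O(n)$. Hence one of these codebooks meets this bound up to $o(n)$. As $\eta$ is arbitrary, Fano's inequality gives $((R_c^*,R_0,R_1,R_2),R_e^*)\in\sH_{\{1,2\}}$.

Use the codes of Lemma~\ref{lem:code} for this tuple as inner codes. Apply \eqref{eq:hash1} with no key, with local randomness $F$ of rate $R_c^*-R_c$, and with $\tau=n(R_e^*-\gamma_n)$. The resulting codes have rates $R$ and equivocation rate at least $\min\{R_c,R_e^*\}\ge R_e$.

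Conversely, let $(R,R_e)\in\sC_{\{1,2\}}$. Then $R_e\le R_c$, and Fano's inequality gives, up to $o(n)$,
\begin{equation}
n(R_0+R_i)\le I(\bar M;Y_i^n),\quad nR_c\le I(M_c;Y_1^n|\bar M),\quad
nR_e\le I(M_c;Y_1^n|\bar M)-I(M_c;Y_2^n|\bar M).
\label{eq:fano}
\end{equation}
The last bound uses that node 2 recovers $\bar M$. Put $U_t=(\bar M,Y_1^{t-1},Y_{2,t+1}^n)$ and $V_t=(U_t,M_c)$. By the sum identity of \cite{CK},
\begin{equation*}
\Sigma:=\sum_tI(Y_{2,t+1}^n;Y_{1,t}|\bar M,Y_1^{t-1})=\sum_tI(Y_1^{t-1};Y_{2,t}|\bar M,Y_{2,t+1}^n)\ge0 .
\end{equation*}
Let $\Sigma'\ge0$ be the same quantity with $(\bar M,M_c)$ in place of $\bar M$. For $i=1,2$, the chain rule gives
\begin{equation*}
I(\bar M;Y_i^n)\le\sum_tI(U_t;Y_{i,t})-\Sigma,\qquad
I(M_c;Y_i^n|\bar M)=\sum_tI(V_t;Y_{i,t}|U_t)+\Sigma-\Sigma' .
\end{equation*}
Insert these into \eqref{eq:fano} and include a uniform time index in $U$ and $V$. This yields \eqref{eq:known} up to $o(1)$, with $R_0+R_i$ in place of $R_i$. The cardinality bounds allow passage to the limit, so $R_e\le E_{12}(R)$.

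\textit{Only node 1 is served.} Put $e_0=E(R_c+R_0,R_1,0)$, and suppose $e_0\ge0$. By the first part, Lemma~\ref{lem:code} provides inner codes with rates $(R_c+R_0,0,R_1,0)$ and equivocation rate $e_0$. Apply \eqref{eq:hash1} with $F=M_0$, with the key $Q=M_1$ known to node 1, and with $\tau=n(e_0-\gamma_n)$. This achieves the equivocation rate $\min\{R_c,e_0+R_2\}=E_1(R)$.

Conversely, let $(R,R_e)\in\sC_{\{1\}}$. Then $R_e\le R_c$, and
\begin{equation*}
H(M_c,M_0|Y_2^n,M_2,M_1)\ge H(M_c|Y_2^n,M_2)-\log|\sM_1|\ge n(R_e-R_2)-o(n).
\end{equation*}
For all but a fraction $\sqrt{\mu_1}$ of the values $m_1$, the conditional error probability of node 1 is at most $\sqrt{\mu_1}$. One of these values satisfies $H(M_c,M_0|Y_2^n,M_2,M_1=m_1)\ge n(R_e-R_2)-o(n)$. Fix it, and regard $(M_c,M_0)$ as the confidential message. We obtain codes with rates $(R_c+R_0,0,R_1,0)$ in which node 2 has nothing to decode. The first part gives $[R_e-R_2]^+\le e_0$, so $R_e\le E_1(R)$.

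By the channel coding theorem and its weak converse, $(R,0)\in\sC_{\{1\}}$ if and only if $R_c+R_0+R_1\le C_1$. This is the last assertion of the lemma.

\textit{Node 1 is not served.} The relay ignores $M_c$, which gives $R_e=R_c$ and $\sigma=0$. If node 2 is served, the relay sends $(M_0,M_1)$ with an ordinary channel code. The bound $R_0+R_2\le C_2$ is necessary by Fano's inequality.
\end{IEEEproof}

\begin{lemma}
\label{lem:secure}
If $A=\{1\}$ or $A=\{1,2\}$, and $(R,R_c)\in\sC_A$, then there are codes with rates $R$, message sets as in Lemma~\ref{lem:code}, $\mu_i\to0$ for $i\in A$, and $\sigma\to0$.
\end{lemma}

\begin{IEEEproof}
For $R_c=0$ this is Lemma~\ref{lem:code}. Otherwise take inner codes from that lemma with $\lceil nR_c\rceil$ confidential bits, and enlarge $\gamma_n$ so that $n\gamma_n\to\infty$. Apply \eqref{eq:hash2} with no key, local randomness $F$, $\log|\sM_c|=\lfloor n(R_c-2\gamma_n)\rfloor$, and $\tau=n(R_c-\gamma_n)$.
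\end{IEEEproof}

% ---------------------------------------------------------------------
\subsection{Randomization over the Service Modes}

The relay now chooses at random which nodes to serve. Ahlswede's elimination technique \cite{Ahlswede} controls the maximal error at the same time.

\begin{lemma}
\label{lem:mix}
In a broadcast network, consider finitely many sequences of codes of length $n+o(n)$ with the same message sets $\{0,1\}^{\ell_j}$, $\ell_j=O(n)$, and a probability distribution $p$ on these sequences. Then there are codes of length $n+o(n)$ for these message sets with the following properties.
\begin{itemize}
\item At each node with a link of positive capacity, the maximal error is at most the $p$-mean of the average errors plus $o(1)$.
\item Each equivocation is at least its $p$-mean.
\item For the BBC, $\sigma$ is at most its $p$-mean.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
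Pad the codes to a common length. Let $\lambda_k(m)$ be the $p$-mean of the error probabilities of node $k$ given the message tuple $m$, and let $\bar\lambda_k$ be its average over $m$. For independent uniform shifts $s_1,\dots,s_{n^2}$ of the message tuple, Hoeffding's inequality gives
\begin{equation*}
\prob\Big\{\frac1{n^2}\sum_l\lambda_k(m\oplus s_l)>\bar\lambda_k+n^{-1/4}\Big\}\le\exp(-2n^{3/2}).
\end{equation*}
There are only $2^{O(n)}$ pairs $(k,m)$, so we can fix shifts for which none of these events occurs.

The relay draws a code according to $p$ and a uniform index $l$, independently of $M$. It announces both choices to all nodes with links of positive capacity in $O(\sqrt n)$ channel uses, and then encodes $M\oplus s_l$. This gives the first property.

Given both choices, the equivocations and $\sigma$ are those of the chosen code, because the shift acts on each message separately. The second property follows since conditioning reduces entropy. The third follows from the convexity of the variational distance, since $M_c$ is uniform for each choice.
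\end{IEEEproof}

\begin{IEEEproof}[Achievability in Theorem~\ref{the:network}~i)]
For each $A$ with $p_A>0$, take the codes of Lemma~\ref{lem:code} for $(r,e^A)$ with $\ell_j=\lceil nr_j\rceil$, and apply Lemma~\ref{lem:mix}. It remains to consider a node $k$ with a link of capacity zero. If it belongs to some $A$ with $p_A>0$, it has nothing to decode, by Step 3 in the proof of Lemma~\ref{lem:code}. Otherwise \eqref{eq:mix} gives $\epsilon_k=1$.
\end{IEEEproof}

\begin{IEEEproof}[Achievability in Theorem~\ref{the:main}]
Choose $p_{\{1,2\}}=\alpha$, $p_{\{2\}}=\epsilon_1$, and $p_{\{1\}}=1-\epsilon_1-\alpha=\min\{\epsilon_2,1-\epsilon_1\}$. By \eqref{eq:box} and Lemma~\ref{lem:modes}, $(R,E_1(R))\in\sC_{\{1\}}$ and $(R,R_c)\in\sC_{\{2\}}$. If $\alpha>0$, then \eqref{eq:main} excludes $E_{12}(R)=-\infty$, so $(R,E_{12}(R))\in\sC_{\{1,2\}}$. Thus \eqref{eq:mix} holds.
\end{IEEEproof}

\begin{IEEEproof}[Achievability in Theorem~\ref{the:tv}]
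By \eqref{eq:box}, a node with a link of capacity zero wants only messages of rate zero, which we take to be trivial. If $\epsilon_1+\epsilon_2+\delta<1$, use \eqref{eq:tvc} and Lemma~\ref{lem:secure} with $A=\{1,2\}$, followed by Lemma~\ref{lem:mix}.

Otherwise the relay draws $\omega$ uniformly from $(0,1)$. If $\omega>1-\epsilon_1$, it serves only node 2 and ignores $M_c$. If $\omega\le1-\epsilon_1$, it serves node 1, in one of three ways.
\begin{itemize}
\item If $\omega\le1-\epsilon_1-\delta$, it uses a code from Lemma~\ref{lem:secure} with $A=\{1\}$. This case occurs only if $\epsilon_1+\delta<1$, so the code exists by \eqref{eq:tvb}.
\item If $\omega>\epsilon_2$, it serves both nodes without secrecy. This case occurs only if $\epsilon_1+\epsilon_2<1$, so the code exists by \eqref{eq:tva}.
\item In the remaining case it serves node 1 without secrecy, which \eqref{eq:box} permits.
\end{itemize}
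The first two cases are disjoint because $\epsilon_1+\epsilon_2+\delta\ge1$. If the first case occurs, its code fixes the message sets, and Lemma~\ref{lem:code} or ordinary channel coding supplies the other codes for the same sets. Otherwise we take $\ell_j=\lceil nr_j\rceil$. Node $i$ is left unserved with probability at most $\epsilon_i$, and a code without secrecy is used with probability at most $\delta$. Lemma~\ref{lem:mix} completes the proof.
\end{IEEEproof}

% ---------------------------------------------------------------------
\subsection{Converse for Non-Vanishing Errors}

We condition a code on the event that certain nodes decode correctly. This distorts both the distribution of the messages and the channel. The first distortion is tolerated by \eqref{eq:Ha}. The second is removed by Marton's inequality \cite{Marton}: if $\nu$ is a product distribution and $\tilde\nu$ is any distribution on the $n$-fold power of a finite set, there is a coupling of $\tilde\nu$ and $\nu$ in which the expected fraction of differing coordinates is at most $\sqrt{D(\tilde\nu\|\nu)/n}$. For $0<\Delta\le1/4$, put
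\begin{equation*}
\psi(\Delta):=h(\sqrt\Delta)+\sqrt\Delta\,\max_k\log|\sY_k| .
\end{equation*}

\begin{lemma}
\label{lem:restore}
Consider a code of length $n$ for a broadcast network. Let $\sE$ be an event, determined by the messages, the input, and the outputs, on which all nodes in $A$ decode correctly. Suppose $\prob(\sE)\ge2^{-n\Delta}$ with $0<\Delta\le1/4$. Then there are random variables $G_j$ on $\sM_j$ and an input $X^n$ whose outputs under $W^{\otimes n}$ satisfy
\begin{subequations}
\label{eq:res}
\begin{align}
H(G)&\ge\sum_j\log|\sM_j|-n\Delta,\label{eq:resa}\\
H(G_{\sD_k}|Y_k^n,G_{\sS_k})&\le n\psi(\Delta)\quad\text{for }k\in A,\label{eq:resb}\\
H(G_{\sP_k}|Y_k^n,G_{\sS_k})&\ge H(M_{\sP_k}|Z_k,\sE)-n\psi(\Delta)\quad\text{for all }k.\label{eq:resc}
\end{align}
\end{subequations}
Here $H(\cdot|\cdot,\sE)$ is computed under the law of the code conditioned on $\sE$.
\end{lemma}

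\begin{IEEEproof}
Let $P$ be the joint law of messages, input, and outputs of the code, and let $\tilde P=P(\cdot|\sE)$. Then $D(\tilde P\|P)=-\log\prob(\sE)\le n\Delta$. Let $(G,X^n,\tilde Y^n)$ have law $\tilde P$, where $\tilde Y^n$ collects the outputs of all nodes. The chain rule for divergence gives
\begin{equation*}
\sum_j\log|\sM_j|-H(G)\le n\Delta,\qquad
\mathbb{E}\,D\big(\tilde P_{\tilde Y^n|G,X^n}\,\big\|\,W^{\otimes n}(\cdot|X^n)\big)\le n\Delta .
\end{equation*}
The first bound is \eqref{eq:resa}.

For each value of $(G,X^n)$, couple $\tilde Y^n$ with an output $Y^n$ of law $W^{\otimes n}(\cdot|X^n)$ by Marton's inequality. By Jensen's inequality, the expected fraction of differing coordinates is at most $\sqrt\Delta\le1/2$. Fano's inequality for each coordinate and the concavity of $h$ then give
\begin{equation*}
H(Y_k^n|\tilde Y_k^n)\le n\psi(\Delta),\qquad H(\tilde Y_k^n|Y_k^n)\le n\psi(\Delta).
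\end{equation*}
Hence, for every index set $\mathcal{I}$,
\begin{equation*}
\big|H(G_{\mathcal{I}}|Y_k^n,G_{\sS_k})-H(G_{\mathcal{I}}|\tilde Y_k^n,G_{\sS_k})\big|\le n\psi(\Delta).
\end{equation*}
Taking $\mathcal{I}=\sP_k$ gives \eqref{eq:resc}. For $k\in A$, the decoder computes $G_{\sD_k}$ from $(\tilde Y_k^n,G_{\sS_k})$ without error, so taking $\mathcal{I}=\sD_k$ gives \eqref{eq:resb}.
\end{IEEEproof}

\begin{IEEEproof}[Converse of Theorem~\ref{the:network}~i)]
It suffices to treat average errors. Let a sequence of codes achieve $(r,e)$ with errors $\epsilon$. Let $\sE_A$ be the event that the set of correctly decoding nodes is exactly $A$. Revealing this set costs at most $K$ bits, so
\begin{equation}
H(M_{\sP_k}|Z_k)\le K+\sum_A\prob(\sE_A)\,H(M_{\sP_k}|Z_k,\sE_A).
\label{eq:split}
\end{equation}
Pass to a subsequence along which $\prob(\sE_A)\to p_A$ for all $A$, and $\frac1nH(M_{\sP_k}|Z_k,\sE_A)\to e_k^A$ for all $k$ whenever $p_A>0$. The terms with $p_A=0$ contribute $o(n)$ to \eqref{eq:split}, and $\sum_{A:k\notin A}\prob(\sE_A)=\mu_k$. Thus \eqref{eq:mix} holds.

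If $p_A>0$, Lemma~\ref{lem:restore} applies to $\sE_A$ with $\Delta=O(1/n)$. So for every $\eta>0$ and all large $n$ in the subsequence, \eqref{eq:res} implies \eqref{eq:H} for $(r,e^A)$ with $b=n$. Hence $(r,e^A)\in\sH_A=\sC_A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{the:network}~ii)]
Since $(r,e)\notin\sH_A$, there is an $\eta>0$ for which \eqref{eq:H} cannot be met at any length. Choose $\Delta\in(0,1/4]$ with $2\Delta+\psi(\Delta)\le\eta$. Let $\sE$ be the event in \eqref{eq:exp}, and suppose that $\prob(\sE)\ge2^{-n\Delta}$. With $\tilde P=P(\cdot|\sE)$,
\begin{equation*}
H(M_{\sP_k}|Z_k,\sE)
=n\,\mathbb{E}_{\tilde P}[\xi_k]-D\big(\tilde P_{M_{\sP_k}|Z_k}\big\|P_{M_{\sP_k}|Z_k}\big|\tilde P_{Z_k}\big)
\ge n(e_k-\Delta),
\end{equation*}
because the conditional divergence is at most $D(\tilde P\|P)$. Once $\sum_j|\frac1n\log|\sM_j|-r_j|\le\Delta$, the variables of Lemma~\ref{lem:restore} satisfy \eqref{eq:H} with $b=n$. This is a contradiction.
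\end{IEEEproof}

\begin{IEEEproof}[Converse of Theorem~\ref{the:main}]
Take $(p_A)$ from Theorem~\ref{the:network}~i), and write $u=p_{\{1,2\}}$ and $v=p_{\{1,2\}}+p_{\{1\}}$. By \eqref{eq:mix}, $u\ge\alpha$ and $v\ge1-\epsilon_1$. Since $\epsilon_i<1$, each node $i$ belongs to some $A$ with $p_A>0$, and $\sC_A\subseteq\sC_{\{i\}}$. So Lemma~\ref{lem:modes} gives \eqref{eq:box} and $E_1\ge0$. Using $E_{12}\le E_1\le R_c$, it also gives
\begin{align*}
R_e&\le uE_{12}+(v-u)E_1+(1-v)R_c\\
&=R_c-v(R_c-E_1)-u(E_1-E_{12})\\
&\le R_c-(1-\epsilon_1)(R_c-E_1)-\alpha(E_1-E_{12}),
\end{align*}
which is \eqref{eq:main}. If $E_{12}=-\infty$, then $u=\alpha=0$, and the terms containing $E_{12}$ are absent.
\end{IEEEproof}

\begin{IEEEproof}[Converse of Theorem~\ref{the:tv}]
Theorem~\ref{the:main} with $R_e=0$ gives \eqref{eq:box} and \eqref{eq:tva}. Fix $\gamma>0$. For each observation of node 2, at most $2^{n(R_c-\gamma)}$ values of $M_c$ have conditional probability above $2^{-n(R_c-\gamma)}$. So the event $\{\xi_2<R_c-\gamma\}$ has vanishing probability under $P_{M_c}P_{Z_2}$, and probability at most $\delta+o(1)$ under the law of the code. For $A\subseteq\{1,2\}$, the union bound gives
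\begin{equation*}
\prob\{\text{all nodes in $A$ decode correctly, and }\xi_2\ge[R_c-\gamma]^+\}\ge1-\delta-\sum_{i\in A}\epsilon_i-o(1).
\end{equation*}
If $\delta+\sum_{i\in A}\epsilon_i<1$, Theorem~\ref{the:network}~ii) therefore forces $(R,[R_c-\gamma]^+)\in\sC_A$ for every $\gamma>0$. By Lemma~\ref{lem:modes}, this is \eqref{eq:tvb} for $A=\{1\}$ and \eqref{eq:tvc} for $A=\{1,2\}$.
\end{IEEEproof}

% =====================================================================
\section{Discussion}

We characterized the capacity-equivocation region and the secrecy capacity region of the discrete memoryless BBC with common and confidential messages for all error probabilities below one. To first order, an error tolerance is best spent by deciding at random, before the transmission, which nodes to serve. Bidirectional relaying gains from this in a particular way, since the message that is not forwarded to the non-intended node is already known to the intended one and can protect the confidential message.

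The reduction to vanishing errors holds for any number of nodes, but it does not evaluate the regions $\sC_A$ of a general network, and we have not identified the best exponent in \eqref{eq:exp}. The proof uses finite alphabets and the fact that one transmitter knows all messages and can send the header. It therefore does not cover the multiple access phase.

% =====================================================================
\begin{thebibliography}{99}

\bibitem{OSBB} T.~J. Oechtering, C.~Schnurr, I.~Bjelakovi\'c, and H.~Boche, ``Broadcast capacity region of two-phase bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.

\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.

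\bibitem{WB} R.~F. Wyrembelski and H.~Boche, ``How to achieve privacy in bidirectional relay networks,'' arXiv:1104.3556, 2011.

\bibitem{WBcommon} R.~F. Wyrembelski and H.~Boche, ``Bidirectional broadcast channels with common and confidential messages,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2011.

\bibitem{WWB} R.~F. Wyrembelski, M.~Wiese, and H.~Boche, ``Strong secrecy in bidirectional broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~8, no.~2, 2013.

\bibitem{BOSB} I.~Bjelakovi\'c, T.~J. Oechtering, C.~Schnurr, and H.~Boche, ``On the strong converse for the broadcast capacity region of two-phase bidirectional relaying,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.

\bibitem{TB} V.~Y.~F. Tan and M.~R. Bloch, ``Information spectrum approach to strong converse theorems for degraded wiretap channels,'' in \emph{Proc. 52nd Allerton Conf.}, 2014.

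\bibitem{HTW} M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Strong converse for a degraded wiretap channel via active hypothesis testing,'' in \emph{Proc. 52nd Allerton Conf.}, 2014.

\bibitem{WU} Y.-P. Wei and S.~Ulukus, ``Partial strong converse for the non-degraded wiretap channel,'' arXiv:1610.04215, 2016.

\bibitem{GW} E.~Graves and T.~F. Wong, ``Wiretap channel capacity: Secrecy criteria, strong converse, and phase change,'' arXiv:1701.07347, 2017.

\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.

\bibitem{BT} S.~Beigi and M.~Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771, 2026.

\bibitem{CHT} H.-C. Cheng, C.~Hirche, and M.~Tomamichel, ``The exact strong converse exponent for private communication over quantum channels,'' arXiv:2609.38144, 2026.

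\bibitem{GE} W.~Gu and M.~Effros, ``A strong converse for a collection of network source coding problems,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.

\bibitem{KK} O.~Kosut and J.~Kliewer, ``Strong converses are just edge removal properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.

\bibitem{Yamamoto} H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, 1997.

\bibitem{KL} W.~Kang and N.~Liu, ``Wiretap channel with shared key,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.

\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.

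\bibitem{BBCM} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, 1995.

\bibitem{MW} U.~Maurer and S.~Wolf, ``Information-theoretic key agreement: From weak to strong secrecy for free,'' in \emph{Proc. EUROCRYPT}, 2000.

\bibitem{Ahlswede} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~44, 1978.

\end{thebibliography}

\end{document}
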